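# Tight Worst-Case Regret for Etail Order Fulfillment with a Large Catalog

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the multi-item fulfillment model of Jasin and Sinha (2014) with $M$ classes of orders and $M\theta$ periods, measuring regret against the hindsight optimum. Order size, cost per order, and the number of facilities stocking an item are bounded. Static probabilistic fulfillment has regret $O(M\sqrt\theta)$. Re-solving is known to give regret bounded in $\theta$, but with a constant that depends on the instance. We determine how much can be gained uniformly over instances.

Suppose the classes are equally likely. For all large $\theta$ and all $M\ge 6\log_2\theta$, we construct an instance in which every policy has regret $\Omega(M\sqrt{\theta/\ln\theta})$. It has three regular facilities and orders of at most two items. We also give a policy with regret $O(M\sqrt{\theta/\ln\theta})$ on every instance, with no assumption on degeneracy or conditioning. In this range, adaptivity therefore improves the worst case by a factor of exactly $\Theta(\sqrt{\ln\theta})$. Both bounds extend to unequal demand rates.

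## 1 Introduction

An online retailer, or etailer, receives a very large number of orders, but they are spread over a very large catalog. The demand for any one basket between two replenishments is usually small compared with the number of different baskets. Asymptotic analysis of fulfillment usually takes the opposite view: it fixes the catalog and multiplies demands and inventories by a growing factor $\theta$.

Under that scaling, Jasin and Sinha (2014) prove that randomizing according to a deterministic linear program (LP) loses $O(\sqrt\theta)$. They attach two comments to this result, their Theorem 1. The hidden constant might be exponential in the size of the problem, and re-solving the LP might improve the bound. Later work confirmed the second comment strongly. For any fixed instance, a re-solving policy keeps the regret against the hindsight optimum bounded as $\theta\to\infty$ (Vera and Banerjee 2021). That bound, however, depends on the sensitivity of the LP solution to demand.

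An example shows why sensitivity matters when orders contain several items. Suppose about 1,024 orders will arrive for an item held at two facilities with equal shipping costs. Routing them one way displaces certain two-item orders, which displace others in turn. Suppose each stage of this chain halves the quantity displaced. After five stages, the 1,024 routing decisions determine where 32 units of some scarce item are available. This is also the typical forecast error for a demand of 1,024. A planner with hindsight may thus route all of these orders in response to an error that the etailer cannot yet see.

This raises our question: *how much of the $\sqrt\theta$ loss can any policy remove, if the guarantee must hold for catalogs of every size?*

### 1.1 Our contributions

Call a pair of an order type and a region a *class*. Consider $M$ equally likely classes, each with expected demand $\theta$. Order size, cost per order, and the number of facilities stocking an item are bounded by constants. Table 1 gives the answer.

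| Policy | Worst-case regret |
|---|---|
| Static probabilistic fulfillment | $\Theta(M\sqrt\theta)$ |
| Our policy (Theorem 1) | $O(M\sqrt{\theta/\ln\theta})$ |
| Every policy (Theorem 2) | $\Omega(M\sqrt{\theta/\ln\theta})$ |

Table 1: Regret against hindsight, for large $\theta$ and $M\ge6\log_2\theta$.

The lower bound holds regardless of computing power, and its setting is very simple. There is one region, orders have at most two items, and every package from one of three regular facilities costs 1. For such orders the rounding scheme of Jasin and Sinha is asymptotically optimal. Still, no policy can improve the exponent $1/2$ in the worst case before $\theta$ is exponential in $M$.

The matching upper bound is the harder half. Individual instances can be exponentially ill-conditioned, so it cannot come from an ordinary sensitivity estimate. We show instead that *an integer matrix with $O(M)$ short columns can amplify demand noise by a factor $h$ in only about $M/\ln h$ directions*, and that ignoring those directions is cheap. The resulting policy averages hindsight solutions and follows the most used assignment of each class for a fixed fraction of the remaining horizon.

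Both theorems allow unequal rates. If every class has expected demand at least $h\sqrt\theta$, the factor $\ln\theta$ becomes $\ln h$. Our results concern orders of growth, and the constants we obtain are far from practical.

Section 2 gives the model, and Section 3 the hindsight LP. Section 4 proves the upper bound and Section 5 the lower bound. Two general lemmas are proved in the appendix.

### 1.2 Literature Review

The model and the static policy come from Jasin and Sinha (2014). Ma (2023) improves their rounding guarantee for $n$-item orders from about $n/4$ to $1+\ln n$, and shows that logarithmic growth is necessary. That work concerns the part of the cost that is linear in $\theta$, while ours concerns the next term. Recent papers treat two-layer networks (Chen et al. 2026) and replenishment (Ling et al. 2026).

The closest results are in revenue management and online allocation. For a fixed instance, Reiman and Wang (2008) obtain regret $o(\sqrt\theta)$, and Jasin and Kumar (2012) obtain bounded loss under nondegeneracy. Bumpensanti and Wang (2020) and Vera and Banerjee (2021) remove that assumption, and the allocation model of the latter contains ours. Li and Zhang (2026) obtain bounded regret with a first-order policy. The constants in these results depend on the instance. We know of no earlier bound of the form $M\cdot o(\sqrt\theta)$ that is uniform in $M$ for multi-item orders.

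Known lower bounds exploit rare types or thinly spread values (Arlotto and Gurvich 2019, Besbes et al. 2022, Zhang 2026). From them we borrow the argument that an early decision is wrong under one of two likely futures. Our instances need neither rare types nor close costs, because a doubling chain creates the small price differences. Such chains are a standard source of ill-conditioned 0–1 matrices; see Alon and Vũ (1997) for extremal examples.

Several of our tools also have precedents.

- Averaging simulated hindsight LPs goes back to Talluri and van Ryzin (1999) and underlies the policy of Besbes et al. (2022).
- Our regret accounting is a batched form of the compensated coupling of Vera and Banerjee (2021).
- Separating LP variables by magnitude recalls Vavasis and Ye (1996). We analyze the separation with a determinantal distribution on bases (Lyons 2003).
- Bounding selection bias by entropy is due to Russo and Zou (2016).
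- Convexity is known to remove the logarithmic cost of a union bound in stochastic optimization (Carmon et al. 2024). Lemma 3 has the same flavor.

## 2 Model Description

### 2.1 Basic Setting

There are $T$ periods and $M$ classes. Independently in each period, an order of class $j$ arrives with known probability $\lambda_j$, and no order arrives with probability $1-\sum_j\lambda_j$. A class-$j$ order requests one unit of each item in a set $q_j$ and must be shipped at once.

Facility 1 is a back-up with unlimited stock. Every other facility $k$ is called *regular* and starts with an integer stock $S_{ki}\ge0$ of item $i$. There is no replenishment.

We assume that $|q_j|\le n$ and that each item is stocked by at most $d$ regular facilities. A *resource* is a pair $(k,i)$ in which $k$ is regular, $S_{ki}>0$ initially, and some class requests $i$. There are at most $ndM$ resources.

An *assignment* $\sigma$ sends each item of an order to the back-up or to a facility that initially stocks it. Each class has at most
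$$\kappa=(d+1)^n$$
assignments. Assignment $\sigma$ for class $j$ costs $c_{\sigma j}\in[0,\bar c]$. In Jasin and Sinha's model this is a fixed cost for each facility used plus a variable cost for each item. Our lower bound uses that form, and our upper bound allows any costs.

### 2.2 Scaling and Performance Measure

Let $\theta=T/M$, and let $h>0$ satisfy
$$T\lambda_j\ge h\sqrt\theta\qquad\text{for all }j. \tag{1}$$
Thus $h$ compares the smallest expected demand with a typical forecast error. Necessarily $h\le\sqrt\theta$. We call the classes *equally likely* if every $\lambda_j=1/M$, and in that case we can take $h=\sqrt\theta$.

Let $J^H$ be the expected minimum cost of a planner who sees all arrivals in advance. A non-anticipating policy $\pi$, possibly randomized, with total cost $C_\pi$ has regret
$$\operatorname{Reg}(\pi)=\mathbf E[C_\pi]-J^H .$$
If $J_{LP}$ is the value of the deterministic LP and $J^*$ the cost of the optimal policy, then $J_{LP}\le J^H\le J^*$. So our upper bound also bounds the loss against $J^*$, and our lower bound is a bound on $J^*-J^H$.

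## 3 The Hindsight LP

In Sections 3 and 4 we normalize $\bar c=1$. Given inventory $S$ and demand counts $D$, write $b=(S,D)$ and consider
$$V(b)=\min\{c\cdot x:\ Ax=b,\ x\ge0\}. \tag{2}$$
The matrix $A$ has a row for each resource and each class. It has a column for each pair $(\sigma,j)$, with ones in the row of class $j$ and in the rows of the resources that $\sigma$ uses. It also has a zero-cost slack column for each resource. With $D$ replaced by its mean, (2) is the exact LP of Jasin and Sinha. With the realized demand, $\mathbf E V(S,D)\le J^H$.

We need $V$ for vectors $b$ of arbitrary sign. Put $p_{1i}=0$ and define
$$\Pi=\Big\{(-p,v):\ 0\le p\le1,\ \ 0\le v\le1,\ \ v_j\le c_{\sigma j}+\sum_{i\in q_j}p_{\sigma(i)i}\ \ \forall\sigma,j\Big\}.$$
For $b\ge0$, duality gives $V(b)=\max_{\xi\in\Pi}\xi\cdot b$. Indeed, an optimal $v_j$ can be taken equal to the cheapest priced assignment, which lies in $[0,1]$ because of the back-up. Capping the prices at 1 then preserves feasibility and optimality.

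We use this maximum to define $V$ everywhere. The function $V$ is convex, and changing the arrival in one period changes $V(b-\eta)$ by at most 1, for every fixed $\eta$.

The cost of committing to a vector $y$ and optimizing the remainder in hindsight is
$$\Phi(b,y)=c\cdot y+V(b-Ay)=\max_{\xi\in\Pi}\big\{\xi\cdot b+(c-A^\top\xi)\cdot y\big\}.$$
Every entry of $c-A^\top\xi$ lies in $[0,n+1]$. Hence, for all real vectors $y$ and $y'$,
$$\Phi(b,y')\le\Phi(b,y)+(n+1)\|(y'-y)^+\|_1 . \tag{3}$$
In particular, $\Phi$ is nondecreasing in $y$. If $x$ solves (2), then $\Phi(b,x)=V(b)$.

The *static policy* solves (2) at the mean demand and samples assignments in the resulting proportions. If a required unit is missing, it *diverts* the whole order to the back-up. Apart from diverting whole orders, this is the PFC policy of Jasin and Sinha, and the following is their argument with explicit constants.

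**Lemma 1** *Over $t$ periods, from any inventory $S$, the static policy has expected cost at most $\mathbf EV(S,D)+n\sqrt{dMt}$.*

*Proof.* The sampled assignments have expected cost $V(S,\mathbf ED)\le\mathbf EV(S,D)$. Each diversion adds at most 1. The number of diversions is at most the sum, over resources, of the excess of requests over stock.

The requests for a resource are binomial with mean at most its stock, so their expected excess is at most the square root of that mean. There are at most $ndM$ such means, and they sum to at most $nt$. Apply Cauchy–Schwarz. ∎

The rate $M\sqrt\theta$ is attained. Take $M$ equally likely single-item classes for distinct items, each with $\theta/2$ units at each of two facilities. Let the back-up cost one more than a regular shipment. For large $M$ and $\theta$, the normal approximation gives about $\sqrt{\theta/\pi}$ back-up shipments per class for the static policy, against $\sqrt{\theta/(2\pi)}$ in hindsight. The deterministic LP has none. So no policy improves on $M\sqrt\theta$ against $J_{LP}$, which is why we compare with $J^H$.

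## 4 Improving the Square-Root Bound

### 4.1 An Example

Consider the equations $x_{l}=2x_{l-1}$ for $l=1,\dots,L$. They turn a small change in $x_0$ into a change $2^L$ times as large in $x_L$. An amplification of $h$ takes $\log_2h$ variables, so $M$ variables accommodate only $M/\log_2h$ disjoint chains.

In a general LP, chains can overlap, and the optimal basis changes with the demand. The analysis below shows that the count $M/\ln h$ survives.

### 4.2 The General Case

When $t$ periods remain, write $\tau=t/M$ and $h_t=h\sqrt{t/T}$. By (1),
$$t\lambda_j\ge h_t\sqrt\tau\quad\text{for all }j,\qquad h_t\le\sqrt\tau. \tag{4}$$

---

**Averaged Hindsight Control (AHC)**

At the start of a phase, with $t$ periods left and inventory $S$:

1. If $h_t<8\kappa$, run the static policy until the end.
2. Otherwise, let $D$ be the random demand of the remaining periods, $x(D)$ an optimal solution of (2), and $\bar x=\mathbf E\,x(D)$.
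3. For each class $j$, choose an assignment $\sigma_j$ with $\bar x_{\sigma_jj}\ge t\lambda_j/(2\kappa)$. The most used one qualifies.
4. For the next $\lfloor t/(8\kappa)\rfloor$ periods, serve class $j$ by $\sigma_j$, diverting the order if a required unit is missing. Then start a new phase.

---

**Theorem 1** *For all $n$ and $d$ there is a constant $C(n,d)$ such that, in every instance of Section 2.1 satisfying (1) with $h\ge2$,*
$$\operatorname{Reg}(\mathrm{AHC})\le C(n,d)\,\bar c\,M\sqrt{\frac{\theta}{\ln h}} .$$

The constant does not depend on the inventories, the costs, or the way the baskets overlap.

The proof uses two lemmas. The first separates the columns of an integer matrix into large and small ones. Apart from a few directions, the small coordinates of a kernel vector then control the large ones, up to changes that the matrix cannot see.

**Lemma 2** *Let $\bar A$ be an integer matrix of full row rank with $m$ columns, each of squared Euclidean norm at most $\nu$. Give each column $a$ a real number $s_a$. Let $L>0$ and*
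$$\rho=\frac{m\,(8+2\ln(1+\nu))}{L}.$$
*There is $s\in(0,L)$ with the following property. Put $G=\{a:s_a>s\}$, $\delta_a=|s_a-s|$, $w_a=e^{(s_a+s)/2}$, and $\|z\|_w^2=\sum_a(z_a/w_a)^2$. Then there are a subspace $U_0\subseteq\mathbb R^G$ and a linear map $\Gamma:\mathbb R^{G^c}\to\mathbb R^G$ such that*

*(i) $\dim U_0+\sum_ae^{-\delta_a/4}\le\rho$;*

*(ii) $\|\Gamma z\|_w\le\|z\|_w$ for all $z\in\mathbb R^{G^c}$;*

*(iii) $z_G-\Gamma z_{G^c}\in U_0+\ker\bar A_G$ for all $z\in\ker\bar A$.*

The second lemma says that hindsight is worth little when it is used in only a few directions. We write $\operatorname{Ent}$ for Shannon entropy in natural units.

**Lemma 3** *Let $\omega$ consist of $t$ independent random variables with finite ranges. Let $F(\omega,\eta)$ be finite and convex in the vector $\eta$, and suppose that changing one coordinate of $\omega$ changes it by at most 1. Let $Z=Z(\omega)$ be a label, and let $\eta(\omega)$ lie in an affine subspace $\mathcal L_Z$ determined by that label. Then*
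$$\mathbf EF(\omega,\mathbf E\eta)\le\mathbf EF(\omega,\eta(\omega))+10\sqrt{t\,\big(\operatorname{Ent}(Z)+\mathbf E\dim\mathcal L_Z\big)} .$$

Together they show that we can commit to half of every large coordinate of the mean hindsight solution.

**Proposition 1** *Let $D$ be the demand over $t$ periods, $b=(S,D)$, and $\bar x=\mathbf E\,x(D)$. Let $g>1$. Suppose that a fixed vector $y$ satisfies $0\le y\le\bar x/2$, and that $y_a=0$ whenever $\bar x_a<g\sqrt\tau$. Then*
$$\mathbf E\Phi(b,y)-\mathbf EV(b)\le C_1(n,d)\sqrt{Mt/\ln g}.$$

*Proof.* We construct a random vector $Y\le x(D)$ with $\mathbf EY\ge y$, such that Lemma 3 applies to $AY$.

STEP 1: *Choose the cut.* Form $\bar A$ by appending to $A$ one *noise column* per class, equal to minus the unit vector of that class's row. This matrix has full row rank and $m\le(\kappa+nd+1)M$ columns, each of squared norm at most $n+1$. The random vector
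$$z=\big(x(D)-\bar x,\ D-\mathbf ED\big)/\sqrt\tau$$
lies in its kernel.

Set $s_a=\ln\max\{1,\bar x_a/\sqrt\tau\}$ for columns of $A$, and $s_a=0$ for noise columns. Apply Lemma 2 with $L=\ln g$. The set $G$ contains the support of $y$ and no noise column. For $a\in G$ we have $\bar x_a=e^{s_a}\sqrt\tau$.

For a column of $A$, nonnegativity of $x$ gives $\mathbf E|z_a|\le2e^{s_a}$. The $M$ noise columns share one value of $\delta_a$, and their values of $\mathbf E|z_a|$ sum to at most $\sum_j\sqrt{t\lambda_j/\tau}\le M$. So for every function $\varphi\ge0$,
$$\sum_{a\notin G}\varphi(\delta_a)\,e^{-s_a}\,\mathbf E|z_a|\le2\sum_{a\notin G}\varphi(\delta_a). \tag{5}$$

STEP 2: *Mark the exceptional coordinates.* Let $Z^-=\{a\notin G:|z_a|>w_a\}$, and let $z^\circ$ be $z_{G^c}$ with its entries in $Z^-$ set to zero. Outside $G$ we have $w_a=e^{s_a+\delta_a/2}$. By (5), Markov's inequality and (i),
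$$\mathbf E\|z^\circ\|_w^2\le\sum_{a\notin G}\frac{\mathbf E|z_a|}{w_a}\le2\rho,\qquad
\mathbf E\sum_{a\in Z^-}e^{\delta_a/4}\le\sum_{a\notin G}e^{\delta_a/4}\frac{\mathbf E|z_a|}{w_a}\le2\rho .$$

Next let $u=\Gamma z^\circ$ and $Z^+=\{a\in G:|u_a|>e^{s_a}/4\}$. Let $\tilde u$ be $u$ with its entries in $Z^+$ set to zero. Inside $G$ we have $w_a=e^{s_a-\delta_a/2}$, so each $a\in Z^+$ contributes more than $e^{\delta_a}/16$ to $\|u\|_w^2$. By (ii), $\mathbf E\sum_{a\in Z^+}e^{\delta_a/4}\le32\rho$.

Put $Z=Z^-\cup Z^+$. Since $1+x\le e^x$,
$$\mathbf E\sum_{a\in Z}(1+\delta_a/4)\le34\rho. \tag{6}$$

STEP 3: *Count dimensions and entropy.* With $\mathbf e_a$ denoting a unit vector, define
$$U_Z=U_0+\operatorname{span}\{\Gamma\mathbf e_a:a\in Z^-\}+\operatorname{span}\{\mathbf e_a:a\in Z^+\}.$$
Then $\dim U_Z\le\dim U_0+|Z|$, and (iii) gives
$$z_G-\tilde u\in U_Z+\ker A_G. \tag{7}$$

Compare the law of $Z$ with the distribution that gives a set $Z'$ weight proportional to $\prod_{a\in Z'}e^{-\delta_a/4}$. Nonnegativity of relative entropy yields
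$$\operatorname{Ent}(Z)\le\mathbf E\sum_{a\in Z}\delta_a/4+\sum_a\ln\big(1+e^{-\delta_a/4}\big).$$
Together with (6) and (i), this gives
$$\operatorname{Ent}(Z)+\mathbf E\dim U_Z\le35\rho. \tag{8}$$

STEP 4: *Replace the commitment by its mean.* Let $Y$ be zero outside $G$, and put
$$Y_G=x(D)_G-\sqrt\tau\,\tilde u-\tfrac14\bar x_G=\tfrac34\bar x_G+\sqrt\tau\,(z_G-\tilde u).$$
We have $\sqrt\tau|\tilde u_a|\le\bar x_a/4$ on $G$. Hence $Y\le x(D)$ always. Also $\mathbf EY_G\ge\bar x_G/2$, so $\mathbf EY\ge y$.

By (7), $AY$ lies in the affine subspace $\frac34A_G\bar x_G+A_GU_Z$. Apply Lemma 3 to $F(\omega,\eta)=V(b-\eta)$ and $\eta=AY$, where $\omega$ is the arrival sequence. The linear term of $\Phi$ has the same expectation at $Y$ and at $\mathbf EY$. By (8) and the monotonicity of $\Phi$,
$$\mathbf E\Phi(b,y)\le\mathbf E\Phi(b,\mathbf EY)\le\mathbf E\Phi(b,Y)+60\sqrt{t\rho}\le\mathbf EV(b)+60\sqrt{t\rho}.$$
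Finally, $\rho\le(\kappa+nd+1)(8+2\ln(n+2))M/\ln g$. ∎

**Proof of Theorem 1.** Constants in this proof depend only on $n$ and $d$.

Consider a phase other than the last, and condition on its initial inventory $S$. Let $D$ be all remaining demand and $D'$ the demand during the phase. Let $Y'$ count the assignments actually used in the phase, with zero slack entries. Then $b-AY'$ consists of the inventory and demand left afterwards.

Define the *loss* of the phase as $\Phi(b,Y')-V(b)$, and the loss of the last phase as its cost minus its hindsight LP value. These losses telescope to the total cost minus the initial hindsight LP value. It is therefore enough to bound their expectations.

Let $y$ have entry $y_j=t\lambda_j/(4\kappa)$ in column $(\sigma_j,j)$ and zeros elsewhere. By (4), Proposition 1 applies with $g=h_t/(2\kappa)\ge4$.

To compare $Y'$ with $y$, we use the inequality
$$(x-\alpha)^+\le x^2/(4\alpha)\qquad(\alpha>0). \tag{9}$$
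Since $\operatorname{Var}D'_j\le\mathbf ED_j'\le y_j/2$, it gives $\mathbf E(D'_j-y_j)^+\le1/4$.

The vector $y\le\bar x$ respects the inventory. The number of diversions is thus at most $n\sum_j(D'_j-y_j)^+$, and so $\mathbf E\|(Y'-y)^+\|_1\le(n+1)M/4$. By (3), the expected loss of the phase is at most
$$C_1\sqrt{Mt/\ln g}+(n+1)^2M/4=O\big(\sqrt{Mt/\ln h_t}\big).$$
Here we used $\ln g\ge(\ln4/\ln(8\kappa))\ln h_t$, and $M\le\sqrt{Mt}/h_t$ from (4).

By (4), such a phase has $t\ge64\kappa^2$, so it lasts at least $t/(16\kappa)$ periods. The successive values of $t$ therefore decrease geometrically, and we can sum the losses in three groups.

- Phases with $t\ge T/h$ have $h_t\ge\sqrt h$. They contribute $O(\sqrt{MT/\ln h})$.
- The other phases before the last have $\ln h_t\ge1$. They contribute $O(\sqrt{MT/h})$.
- The last phase has $t<64\kappa^2T/h^2$. By Lemma 1 it contributes $O(\sqrt{MT}/h)$.

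Since $\sqrt{MT}=M\sqrt\theta$, the theorem follows. ∎

**Computation.** The mean $\bar x$ can be estimated by simulation. In step 2 of AHC we have $0\le x_{\sigma j}(D)\le D_j$ and $\mathbf ED_j^2\le2(t\lambda_j)^2$. By Chebyshev's inequality, $32\kappa^3MT^2$ samples estimate every $\bar x_{\sigma j}$ within $t\lambda_j/(4\kappa)$, except with probability at most $T^{-2}$. The largest estimate for each class then satisfies step 3, and failures add at most $\bar c$ to the regret. For fixed $n$ and $d$, the policy thus solves a number of LPs polynomial in $M$ and $T$, each with $O(M)$ variables.

## 5 Limits on Regret

We now show that Theorem 1 cannot be improved beyond its constant. Auxiliary notation in this section is independent of Section 4.

**Theorem 2** *There are absolute constants $c_0>0$ and $h_0$ with the following property. Let $\theta$ and $M$ be integers, let $h_0\le h\le\sqrt\theta$, and suppose $M\ge10\lceil\log_2h\rceil$. Then there is an instance with $M$ classes and $M\theta$ periods, satisfying (1), in which every policy has*
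$$\operatorname{Reg}(\pi)\ge c_0\,M\sqrt{\frac\theta{\ln h}} .$$
*The instance has one region, three regular facilities, and orders of at most two items. Variable costs are zero, and the fixed cost is 1 at regular facilities and 2 at the back-up. If $h=\sqrt\theta$, the classes are equally likely.*

Taking $h=\sqrt\theta$ in both theorems gives the result announced in the introduction.

**Corollary 1** *Fix $n\ge2$, $d\ge3$ and $\bar c>0$. For all sufficiently large integers $\theta$ and all $M\ge6\log_2\theta$, the supremum of $J^*-J^H$ over instances with $M$ equally likely classes and $M\theta$ periods is $\Theta(M\sqrt{\theta/\ln\theta})$.*

The hard instance depends on $\theta$, as it must, since every fixed instance has bounded regret. Choosing $\theta=2^{\lfloor M/6\rfloor}$ shows that any bound depending only on $M$ must be at least $2^{M/12}$ for large $M$.

**Parameters.** Let $\beta$ be the square of the probability that a standard normal variable exceeds 5. Put
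$$\gamma=\beta/8,\qquad R=\lceil\log_2h\rceil,\qquad\mu=h\sqrt\theta\le\theta .$$
Let $L$ be the least integer for which $f=\mu2^{-L-1}$ is at most $\gamma\sqrt{R\theta}$. For large $h_0$,
$$1\le L\le R,\qquad \tfrac12\gamma\sqrt{R\theta}<f\le\gamma\sqrt{R\theta}. \tag{10}$$

The instance consists of $\lfloor M/(10R)\rfloor$ *modules* on disjoint sets of items. Each has $7L+2R+1\le10R$ classes. Any remaining class has expected demand $\theta$ and requests a private item, with $T$ units at one regular facility.

**Constructing a Module.** Call the regular facilities $\mathsf A,\mathsf B,\mathsf C$. Let $(\mathsf B_l,\mathsf C_l)$ be $(\mathsf B,\mathsf C)$ for odd $l$ and $(\mathsf C,\mathsf B)$ for even $l$.

A module has a scarce item $r_0$ and levels $l=1,\dots,L$. Level $l$ introduces six items $u_l,u'_l,u''_l,w_l,e_l,r_l$. Table 2 shows where they are stocked. It also defines two price vectors $p^+$ and $p^-$, used only in the analysis. The two descriptions of $r_l$, at levels $l$ and $l+1$, agree.

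| Item | $\mathsf A$ | $\mathsf B_l$ | $\mathsf C_l$ |
|---|---|---|---|
| $r_{l-1}$ | (2, 0) | – | (0, 2) |
| $u_l$ | (0, 2) | (1, 1) | (2, 0) |
| $u'_l$ | – | (1, 0) | (0, 1) |
| $u''_l$ | – | (0, 1) | (1, 0) |
| $w_l$ | (0, 1) | (1, 0) | (0, 1) |
| $e_l$ | (0, 0) | – | (0, 0) |
| $r_l$ | (1, 0) | (0, 1) | – |

Table 2: Prices $(p^+,p^-)$ in units of $2^{-l}$. A dash means that the item is not stocked.

Level $l$ has the seven classes of Table 3, each with expected demand $\theta$. Exactly two regular facilities stock both items of such a class. We join them by an arrow carrying *flow* $2^{l-1}f$.

| Order | Arrow | Total price at either end |
|---|---|---|
| $\{r_{l-1},u_l\}$ | $\mathsf A\to\mathsf C_l$ | (2, 2) |
| $\{u_l,r_l\}$ | $\mathsf B_l\to\mathsf A$ | (1, 2) |
| $\{u_l,u'_l\}$ | $\mathsf C_l\to\mathsf B_l$ | (2, 1) |
| $\{u'_l,u''_l\}$ | $\mathsf B_l\to\mathsf C_l$ | (1, 1) |
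| $\{u''_l,w_l\}$ | $\mathsf C_l\to\mathsf B_l$ | (1, 1) |
| $\{w_l,e_l\}$ | $\mathsf A\to\mathsf C_l$ | (0, 1) |
| $\{w_l,r_l\}$ | $\mathsf B_l\to\mathsf A$ | (1, 1) |

Table 3: The classes of level $l$, with prices in units of $2^{-l}$.

The *terminal* class requests $r_L$ alone. It has expected demand $\mu$ and an arrow $\mathsf A\to\mathsf B_L$ with flow $2^Lf=\mu/2$.

Finally, there are $R$ *source* classes at $\mathsf A$ and $R$ at $\mathsf C$, each with expected demand $\theta$. A source class requests $r_0$ together with a private item stocked only at that facility.

*For every item other than $r_0$ and the $e_l$, the arrows of the classes containing it form a circulation.* For $u_l$ and $w_l$ they form a triangle, and for $u'_l$ and $u''_l$ a two-cycle. For $r_l$, two arrows $\mathsf B_l\to\mathsf A$ are balanced by one arrow of twice the flow, from the next level or the terminal class.

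The stocks are as follows.

- Private items and the $e_l$ have $T$ units wherever they are stocked.
- Item $r_0$ has $\lceil R\theta+\theta/2\rceil$ units at each of $\mathsf A$ and $\mathsf C$.
- Each of the twelve other resources $(k,i)$ introduced at level $l$ has $\lceil m_{ki}+2^{l/2}\sqrt\theta\rceil$ units. Here $m_{ki}$ is half the total expected demand of the classes that contain $i$ and whose arrow touches $k$.

**The Proof.** We compare both the hindsight planner and the policy with one Lagrangian value.

STEP 1: *Choose prices from the realized demand.* In each module, for $k\in\{\mathsf A,\mathsf C\}$, let $\Delta_k$ be the number of source orders at $k$ minus its mean $R\theta$. Put
$$\varepsilon=\mathbf 1\{\Delta_{\mathsf A}>0\}-\mathbf 1\{\Delta_{\mathsf C}>0\}.$$
Use the prices $p^+$ if $\varepsilon=1$ and $p^-$ if $\varepsilon=-1$. If $\varepsilon=0$, price $r_0$ at $\mathbf 1\{\Delta_{\mathsf A}>0\}$ in both facilities and everything else at zero. Private items always have price zero. In all cases, the price of $r_0$ at $k$ is $\mathbf 1\{\Delta_k>0\}$.

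The *priced cost* of an assignment is its shipping cost plus the prices of the units it uses. Let $v_j$ be the least priced cost for class $j$, and define, over the whole instance,
$$\Lambda=\sum_jD_jv_j-p\cdot S .$$

Every single package from a regular facility has priced cost at most 2. Splitting an order or using the back-up costs at least 2. So both ends of each arrow in Table 3 attain $v_j$, as does the unique single-package regular option of a source class or a remaining class.

For the terminal class, $\mathsf B_L$ is optimal if $\varepsilon=1$, $\mathsf A$ is optimal if $\varepsilon=-1$, and both are optimal if $\varepsilon=0$. Call any other choice a *mistake*. Its priced cost exceeds $v_j$ by at least $2^{-L}$.

STEP 2: *Hindsight nearly attains $\Lambda$.* Consider a class with expected demand $\mu_j$ and flow $f_j$. Plan to ship $\lfloor(\frac12+\varepsilon f_j/\mu_j)D_j\rfloor$ of its orders from the head of its arrow and the rest from the tail. Plan every other order as one regular package.

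This plan makes no mistakes, so all its assignments attain $v_j$. If $U$ is its resource usage, its cost is $\Lambda-p\cdot(U-S)$.

We make the plan feasible by diverting at most $\sum_{k,i}(U_{ki}-S_{ki})^+$ orders, at an extra cost of 1 each. The hindsight cost is therefore at most $\Lambda+\sum_{k,i}\psi_{ki}$, where
$$\psi_{ki}=(1-p_{ki})(U_{ki}-S_{ki})^++p_{ki}(S_{ki}-U_{ki})^+ .$$
Resources with $T$ units have $\psi_{ki}=0$.

Any other resource is used by at most three classes with arrows. Let $N$ be the sum of $|D_j-\mu_j|+1$ over those classes. Then $(\mathbf EN^2)^{1/2}\le6\sqrt\theta$.

For a resource introduced at level $l$, the circulation property gives $|U_{ki}-m_{ki}|\le N$. Also $p_{ki}\le2^{1-l}$. By (9),
$$\mathbf E\psi_{ki}\le\frac{\mathbf EN^2}{4\cdot2^{l/2}\sqrt\theta}+2^{1-l}\big(2^{l/2}\sqrt\theta+1+\mathbf EN\big)\le25\cdot2^{-l/2}\sqrt\theta .$$

For $r_0$ at $k$, the difference $U_{ki}-S_{ki}$ is within $N+1$ of $\Delta_k\mp\varepsilon f$, with the minus sign at $\mathsf A$. The term $\psi_{ki}$ is a 1-Lipschitz function of this difference, and it vanishes when the difference has the sign of $\Delta_k$. Hence
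$$\psi_{ki}\le f\,\mathbf 1\{|\Delta_k|\le f\}+N+1 .$$
The variable $\Delta_k$ is a centered binomial with variance $R\theta(1-R/M)\ge0.9R\theta$. By (10) and the Berry–Esseen theorem,
$$P(|\Delta_k|\le f)\le0.85\gamma+O\big((R\theta)^{-1/2}\big)\le\gamma$$
for large $h_0$. Summing over resources, each module contributes at most
$$2\gamma f+750\sqrt\theta \tag{11}$$
to the upper bound on $J^H-\mathbf E\Lambda$.

STEP 3: *Every policy makes many mistakes.* A policy never exceeds its stock. On every sample path, its cost is therefore at least its total priced cost minus $p\cdot S$. Thus
$$C_\pi\ge\Lambda+2^{-L}\cdot(\text{number of mistakes}). \tag{12}$$

Fix a module and a period $t\le T/2$, counted from the start. By Chebyshev's inequality, with probability at least $3/4$ both source counts over the first $t-1$ periods are within $2\sqrt{R\theta}$ of their means. Independently, a terminal order arrives in period $t$ with probability $\mu/T$. Condition on such a history and on the policy's decision. Both deviations through period $t$ are at most $3\sqrt{R\theta}$ in absolute value.

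Each source count over the remaining periods is binomial with variance at least $0.45R\theta$. Consider two events: the remaining count at $\mathsf A$ exceeds its mean by more than $3\sqrt{R\theta}$, and the remaining count at $\mathsf C$ falls below its mean by more than $3\sqrt{R\theta}$. Since $3/\sqrt{0.45}<4.5$, Berry–Esseen shows that each has probability at least $\sqrt\beta$ for large $h_0$.

These events are positively correlated. Indeed, given the first count, the second is binomial with a number of trials that decreases in the first. So $\varepsilon=1$ has conditional probability at least $\beta$, and by symmetry so does $\varepsilon=-1$. Every possible decision is a mistake in at least one of these two cases.

The expected number of mistakes in the module is therefore at least
$$\lfloor T/2\rfloor\cdot\frac\mu T\cdot\frac34\,\beta\ge\frac{\beta\mu}4 .$$
By (12), each module contributes at least $2^{-L}\beta\mu/4=\beta f/2$ to $\mathbf E[C_\pi]-\mathbf E\Lambda$.

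STEP 4: *Add up the modules.* Subtracting (11), the regret is at least $\beta f/4-750\sqrt\theta$ per module. By (10), this is at least $\beta\gamma\sqrt{R\theta}/16$ for large $h_0$. There are at least $M/(20R)$ modules, so
$$\operatorname{Reg}(\pi)\ge\frac{\beta\gamma}{320}\,M\sqrt{\theta/R}.$$
Since $R=O(\ln h)$, this proves Theorem 2. ∎

## 6 Conclusion

Jasin and Sinha suggested that re-solving could reduce their square-root loss. For a fixed catalog, it reduces the regret to a constant. For a large catalog with equally likely classes, and with bounded order size, costs and stocking locations per item, the best worst-case improvement is a factor of order $\sqrt{\ln\theta}$. The logarithm has the same source in both bounds: it is the number of classes needed to amplify a forecast error to the full demand of a class.

Several questions remain. Our constant $C(n,d)$ is exponential in the order size, and we do not know whether this is necessary. We also do not know whether re-solving the deterministic LP attains the optimal rate, or whether averaging over scenarios is essential. Finally, the hard instances have deliberately balanced stocks, and it would be useful to identify stocking rules that exclude them.

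## APPENDIX A: Proofs

**Proof of Lemma 2.** Let $W=\operatorname{diag}(e^{s_a/2})$ and $N=(\bar AW^2\bar A^\top)^{-1/2}\bar AW$, so that $NN^\top=I$. For a set $B$ of columns, write $s(B)=\sum_{a\in B}s_a$. By the Cauchy–Binet formula,
$$P(B)=\det(N_B)^2=\frac{\det(\bar A_B)^2e^{s(B)}}{\mathcal Z},\qquad\mathcal Z=\sum_B\det(\bar A_B)^2e^{s(B)},$$
is a probability distribution on the column bases of $\bar A$. The same formula gives $P(a\notin B)=\det(I-N_aN_a^\top)=1-\|N_a\|^2$.

For real $s$, let $G_s=\{a:s_a>s\}$. Let $B^*$ be a basis chosen greedily in decreasing order of $s_a$. Then $|B^*\cap G_s|=\operatorname{rank}\bar A_{G_s}$ for every $s$. Define
$$\phi(s)=\operatorname{rank}\bar A_{G_s}-\sum_{a\in G_s}\|N_a\|^2=\mathbf E\big[|B^*\cap G_s|-|B\cap G_s|\big]\ge0 .$$
Integrating and applying Jensen's inequality,
$$\int_{\mathbb R}\phi(s)\,ds=\mathbf E[s(B^*)-s(B)]\le\ln\mathbf E\,e^{s(B^*)-s(B)}=\ln\frac{e^{s(B^*)}\det(\bar A\bar A^\top)}{\mathcal Z}.$$

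Because $\det\bar A_{B^*}$ is a nonzero integer, $\mathcal Z\ge e^{s(B^*)}$. By Hadamard's inequality,
$$\det(\bar A\bar A^\top)\le\det(I+\bar A^\top\bar A)\le(1+\nu)^m .$$
So $\int\phi\le m\ln(1+\nu)$. We also have $\int\sum_ae^{-|s_a-s|/4}\,ds=8m$. Averaging over $(0,L)$ gives an $s$ with
$$2\phi(s)+\sum_ae^{-\delta_a/4}\le\rho. \tag{13}$$

Fix this $s$ and let $Q=N_GN_G^\top$. Then $N_{G^c}N_{G^c}^\top=I-Q$, so the eigenvalues of $Q$ lie in $[0,1]$. Moreover, $\phi(s)$ is the sum of $1-\lambda$ over the nonzero eigenvalues $\lambda$. At most $2\phi(s)$ eigenvalues therefore lie in $(0,\frac12)$.

Let $U'$ be the span of the corresponding right singular vectors of $N_G$, and put $U_0=W_GU'$, where $W_G$ is the diagonal block of $W$ on $G$. By (13), (i) holds.

Let $Q^\sharp$ act as $1/\lambda$ on each eigenspace of $Q$ with $\lambda\ge\frac12$, and as zero on the others. Put
$$\Gamma'=-N_G^\top Q^\sharp N_{G^c},\qquad\Gamma=W_G\Gamma'W_{G^c}^{-1}.$$
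The nonzero eigenvalues of $\Gamma'\Gamma'^\top=N_G^\top Q^\sharp(I-Q)Q^\sharp N_G$ have the form $(1-\lambda)/\lambda$ with $\lambda\ge\frac12$. So $\Gamma'$ has operator norm at most 1. The weights $w_a$ are proportional to the diagonal of $W$, which gives (ii).

Finally, let $z\in\ker\bar A$ and $v=W^{-1}z$. Then $N_{G^c}v_{G^c}=-N_Gv_G$, so
$$v_G-\Gamma'v_{G^c}=(I-N_G^\top Q^\sharp N_G)\,v_G .$$
The matrix on the right is the orthogonal projection onto $U'+\ker N_G$. Multiplying by $W_G$ gives (iii). ∎

**Proof of Lemma 3.** We use the bounded differences inequality (McDiarmid 1989). If changing one coordinate of $\omega$ changes $X(\omega)$ by at most 1, then for all real $\lambda$,
$$\mathbf E\,e^{\lambda(X-\mathbf EX)}\le e^{\lambda^2t/8}. \tag{14}$$
In particular, each one-sided deviation of size $\alpha$ has probability at most $e^{-2\alpha^2/t}$.

Let $\bar F(\eta)=\mathbf EF(\omega,\eta)$. Subtract from $F$ an affine function that supports $\bar F$ at $\mathbf E\eta$. This changes both sides of the lemma equally. So we may assume $\bar F\ge0$ and $\bar F(\mathbf E\eta)=0$.

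*Claim.* If $\mathcal P$ is a polytope of dimension $r$ and $X(\omega)=\min_{\eta\in\mathcal P}F(\omega,\eta)$, then $\mathbf EX\ge-9\sqrt{tr}$.

The case $r=0$ is immediate. For $r\ge1$, subtract a nonnegative constant so that $\min_{\mathcal P}\bar F=0$. Put $\alpha=2\sqrt{tr}$ and $K=\{\eta\in\mathcal P:\bar F(\eta)\le\alpha\}$. The set $K$ has positive $r$-dimensional volume. Contracting towards a minimizer of $\bar F$ shows that
$$\operatorname{vol}\{\eta\in\mathcal P:\bar F(\eta)\le j\alpha\}\le j^r\operatorname{vol}K\qquad(j\ge1).$$

Each $\eta\in K$ has $P(F(\omega,\eta)>2\alpha)\le e^{-8r}\le1/8$. By Markov's inequality, with probability at least $3/4$,

(a) $F(\omega,\cdot)\le2\alpha$ on at least half the volume of $K$.

If $(j-1)\alpha\le\bar F(\eta)\le j\alpha$, then $P(F(\omega,\eta)\le-\alpha)\le e^{-8rj^2}$. Hence the set $K_\omega=\{\eta\in\mathcal P:F(\omega,\eta)\le-\alpha\}$ has expected volume at most
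$$\sum_{j\ge1}j^re^{-8rj^2}\operatorname{vol}K\le e^{-7r}\operatorname{vol}K .$$
So, with probability at least $3/4$,

(b) $\operatorname{vol}K_\omega<2^{-r-1}\operatorname{vol}K$.

When (a) and (b) both hold, $X\ge-4\alpha$. Otherwise, take the midpoints between a minimizer of $F(\omega,\cdot)$ and the points in (a). By convexity they lie in $K_\omega$, and they fill a volume of at least $2^{-r-1}\operatorname{vol}K$, contradicting (b).

Thus $P(X\ge-4\alpha)\ge1/2$. The minimum $X$ inherits the bounded differences property, so
$$\mathbf EX\ge-4\alpha-\sqrt{t\ln2/2}\ge-9\sqrt{tr}.$$
This proves the claim.

For each value $\zeta$ of the label, let $\mathcal P_\zeta\subseteq\mathcal L_\zeta$ be the convex hull of the finitely many values that $\eta(\omega)$ takes on $\{Z=\zeta\}$. Let $X_\zeta=\min_{\mathcal P_\zeta}F(\omega,\cdot)$ and $P_\zeta=P(Z=\zeta)$. For $\lambda>0$, Jensen's inequality and (14) give
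$$\lambda\,\mathbf E[\mathbf EX_\zeta-X_\zeta\mid Z=\zeta]\le\ln(1/P_\zeta)+\lambda^2t/8 .$$
Optimizing over $\lambda$ and using the claim,
$$\mathbf E[X_\zeta\mid Z=\zeta]\ge-9\sqrt{t\dim\mathcal L_\zeta}-\sqrt{t\ln(1/P_\zeta)/2}.$$
Now average over $\zeta$. Since $F(\omega,\eta(\omega))\ge X_Z$ and the square root is concave,
$$\mathbf EF(\omega,\eta(\omega))\ge-9\sqrt{t\,\mathbf E\dim\mathcal L_Z}-\sqrt{t\operatorname{Ent}(Z)/2}.$$
The Cauchy–Schwarz inequality completes the proof. ∎
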